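\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pl}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\dot{\mathbf{V}}_n^0(\Omega)}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title{A short proof of generic approximate controllability\\ for the linearized Boussinesq system in a channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Boussinesq system linearized at rest in a periodic two dimensional channel, controlled by the temperature of the upper wall. Le Balc'h proved that, on states with zero horizontal mean, it is approximately controllable in any time if the thermal diffusivity is smaller than the viscosity and lies outside a countable set. We give a short proof of this theorem, which does not need the inequality between the two coefficients. A state orthogonal to the responses to exponential controls yields a meromorphic function that vanishes identically, and the residues of this function show that the state is zero. No determinant is computed and no spectral theory of the coupled operator is used. We also show that our countable exceptional set is dense and that approximate controllability fails at each of its points.
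\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix $L>0$, and let $\Omega=\T\times(0,L)$ with $\T=\R/2\pi\Z$. We denote by $u=(u_1,u_2)$, $p$ and $\theta$ the velocity, pressure and temperature of a fluid filling $\Omega$, by $\nu>0$ its viscosity and by $\alpha>0$ its thermal diffusivity. With $e_2=(0,1)$, the Boussinesq equations linearized at the rest state are
\begin{equation}
\label{eq:system}
\left\{
\begin{array}{ll}
\partial_t u-\nu\Delta u+\nabla p=\theta e_2,\quad \operatorname{div}u=0 &\text{in }(0,T)\times\Omega,\\
\partial_t\theta-\alpha\Delta\theta=0 &\text{in }(0,T)\times\Omega,\\
u=0 &\text{on }(0,T)\times\partial\Omega,\\
\theta(t,x_1,0)=0,\quad \theta(t,x_1,L)=h(t,x_1) &\text{on }(0,T)\times\T.
\end{array}
\right.
\end{equation}
The only control is the wall temperature $h$. It has no influence on the average of $u$ in $x_1$, so we consider states whose average in $x_1$ is zero.

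For such states, Le Balc'h \cite[Theorem 2.1]{LB19} proved approximate controllability in any time, for all $\alpha\in(0,\nu)$ outside a countable set. His proof, the only one we know, applies the Fattorini criterion of \cite{BT14}, after obtaining the completeness of the root vectors from Keldysh's theorem. The adjoint eigenvalue problem is then reduced to a differential equation of order six. This equation is studied through a $6\times6$ determinant, factorized by computer algebra, and a $3\times3$ determinant, shown to be generically nonzero by Rouch\'e's theorem.

The purpose of this note is to prove the theorem without any of these steps. A control proportional to $e^{st}e^{ikx_1}$ sustains an explicit temperature profile, which is an \emph{entire} function of $s$. The corresponding velocity is obtained by applying the Stokes resolvent, so it has \emph{poles} at the Stokes eigenvalues. The poles separate the velocity from the temperature. It only remains to see that the residues do not vanish for generic $\alpha$, and this follows from the completeness of the sine functions on $(0,L)$.

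\section{Main result}

\subsection{Functional framework}
\label{sec:framework}

We keep the spaces of \cite{LB19}:
\begin{align*}
\dot L^2(\Omega)&=\Big\{\theta\in L^2(\Omega)\ ;\ \int_\T\theta(x_1,\cdot)\,dx_1=0\Big\},\\
\V&=\big\{u\in\dot L^2(\Omega)^2\ ;\ \operatorname{div}u=0,\ u\cdot n=0\text{ on }\partial\Omega\big\},\qquad \X=\V\times\dot L^2(\Omega).
\end{align*}
In the proofs, functions are complex valued, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product, linear in its first argument. For $k\in\Z^*=\Z\setminus\{0\}$, a function or vector field \emph{has mode $k$} if it is of the form $e^{ikx_1}f(x_2)$. Let $\Pl$ be the Leray projection. We use two textbook facts.

First, the Stokes operator $S=-\Pl\Delta$ on $\V$, with domain $\V\cap(H^2\cap H_0^1)(\Omega)^2$, is self-adjoint with compact resolvent, its eigenfunctions are smooth, and $\langle Sv,v\rangle=\|\nabla v\|^2$; see \cite[Chapter IV]{BF13}. Since $\Pl$ and $S$ commute with translations in $x_1$, they preserve modes. Hence $\V$ has an orthonormal basis $(v_{k,j})_{k\in\Z^*,\,j\geq1}$ such that
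\[
v_{k,j}\text{ has mode }k,\qquad Sv_{k,j}=\sigma_{k,j}v_{k,j},\qquad \sigma_{k,j}\to+\infty\ \text{ as }j\to\infty.
\]

Second, the operator
\[
A(u,\theta)=\big(-\nu Su+\Pl(\theta e_2),\ \alpha\Delta\theta\big),\qquad D(A)=\X\cap(H^2\cap H_0^1)(\Omega)^3,
\]
is the sum of a negative self-adjoint operator and an operator of norm at most one. By \cite[Sections 3.1 and 3.2]{Paz83}, it generates an analytic semigroup on $\X$, and $\|e^{tA}\|\leq e^t$.

The average of $h$ in $x_1$ affects only the averages of $\theta$ and $p$, so we take it to be zero. Solutions are understood in the usual weak sense: $z=(u,\theta)$ belongs to $L^2(0,T;\X)\cap C([0,T];D(A)')$ and, for all $(\psi,\xi)\in D(A)$,
\begin{equation}
\label{eq:weak}
\frac{d}{dt}\langle z,(\psi,\xi)\rangle=-\nu\langle u,S\psi\rangle+\langle\theta,\psi_2+\alpha\Delta\xi\rangle-\alpha\int_\T h\,\overline{\partial_2\xi(x_1,L)}\,dx_1 .
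\end{equation}
A solution is determined by $z(0)$ and $h$, as one sees by testing with the eigenfunctions of the Dirichlet Laplacian and then with those of $S$. For $h=0$ it is $e^{tA}z(0)$. We need no existence or regularity theorem for general controls, because the solutions we use are explicit.

\subsection{Approximate controllability of the linearized system}

\begin{theo}
\label{th:main}
Let $\nu>0$ and $L>0$. There is a countable set $\mathcal N\subset(0,+\infty)$ such that the following holds for each $\alpha\in(0,+\infty)\setminus\mathcal N$. Given $T>0$, $\varepsilon>0$ and real valued $z_0,z_1\in\X$, there is a real valued $h\in L^2(0,T;L^2(\T))$ for which the solution $z=(u,\theta)$ of \eqref{eq:system} with $z(0)=z_0$ belongs to $C([0,T];\X)$ and satisfies
\[
\|z(T)-z_1\|_{\X}\leq\varepsilon .
\]
\end{theo}

\begin{rmk}
Three comments are in order.
\begin{itemize}
\item Restricting to $\alpha<\nu$ gives \cite[Theorem 2.1]{LB19}. That this restriction can be removed was conjectured in \cite[Remark 2.2]{LB19}.
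\item The set $\mathcal N$ is defined in \eqref{eq:N}. No point can be removed from it, see Proposition~\ref{prop:sharp}.
\item Apart from the facts recalled in Section~\ref{sec:framework}, Section~\ref{sec:proof} is the whole proof. The origin of the ideas it borrows is given in Section~\ref{sec:refs}.
\end{itemize}
\end{rmk}

\section{Proof of the approximate controllability}
\label{sec:proof}

\subsection{Response to exponential controls}

For $k\in\Z^*$ and $\zeta\in\C$, set
\[
y_{k,\zeta}(r)=\frac{\sinh\big(r\sqrt{k^2+\zeta}\big)}{\sqrt{k^2+\zeta}}=\sum_{n\geq0}\frac{(k^2+\zeta)^n\,r^{2n+1}}{(2n+1)!},\qquad E_k(\zeta)=e^{ikx_1}y_{k,\zeta}(x_2).
\]
Then $\Delta E_k(\zeta)=\zeta E_k(\zeta)$, the function $E_k(\zeta)$ vanishes on the lower wall, and $\zeta\mapsto E_k(\zeta)$ is entire with values in $L^2(\Omega)$. For $\zeta=-k^2-n^2\pi^2/L^2$ with $n\geq1$, $y_{k,\zeta}(r)$ is a nonzero multiple of $\sin(n\pi r/L)$. Therefore
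\begin{equation}
\label{eq:total}
\text{the functions }E_k(\zeta),\ \zeta\in\C,\text{ span a dense subspace of the $L^2$ functions of mode }k.
\end{equation}

Let $\mathcal R_T\subset\X$ be the vector space of final states $z(T)$ of solutions $z\in C([0,T];\X)$ with $z(0)=0$ and $h\in L^2(0,T;L^2(\T))$. For $s>1$, define
\[
Z_k(s)=\Big((s+\nu S)^{-1}\Pl\big(E_k(s/\alpha)e_2\big),\ E_k(s/\alpha)\Big)\in\X .
\]

\begin{prop}
\label{prop:exp}
Let $\alpha,T>0$. If $W\in\X$ is orthogonal to $\mathcal R_T$, then $\langle Z_k(s),W\rangle=0$ for all $k\in\Z^*$ and $s>1$.
\end{prop}

\begin{proof}
Write $Z=Z_k(s)$. By construction, $e^{st}Z$ solves \eqref{eq:system} with the control $e^{st}e^{ikx_1}y_{k,s/\alpha}(L)$. So $e^{st}Z-e^{tA}Z$ is the solution with the same control and zero initial state. For $t\in(0,T)$, we may stay at rest until time $T-t$ and then start this control. This shows that $e^{st}Z-e^{tA}Z\in\mathcal R_T$, and thus
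\[
e^{st}\langle Z,W\rangle=\langle e^{tA}Z,W\rangle\qquad\text{for }0<t<T .
\]
Both sides are analytic in $t>0$, so they agree for all $t>0$. Hence $|\langle Z,W\rangle|\leq e^{(1-s)t}\|Z\|\|W\|$, and we let $t\to+\infty$.
\end{proof}

\subsection{Simplicity of the Stokes eigenvalues in each mode}

\begin{prop}
\label{prop:simple}
Let $k\in\Z^*$. The eigenvalues $\sigma_{k,j}$, $j\geq1$, are pairwise distinct, and the second component of each $v_{k,j}$ is not identically zero.
\end{prop}

\begin{proof}
Let $v$ be an eigenfunction of $S$ of mode $k$, with eigenvalue $\sigma$. We have $\sigma\geq k^2$, because $\sigma\|v\|^2=\|\nabla v\|^2\geq k^2\|v\|^2$. Since $\operatorname{div}v=0$, we can write
\[
v=e^{ikx_1}\big(i\phi'(x_2)/k,\ \phi(x_2)\big).
\]
So $v$ is determined by its second component, which proves the second claim. Taking the curl of $-\Delta v+\nabla q=\sigma v$ and using $v=0$ on the walls, we get, with $D=d/dx_2$,
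\begin{equation}
\label{eq:ode}
(D^2-k^2+\sigma)(D^2-k^2)\phi=0,\qquad \phi(0)=\phi'(0)=\phi(L)=\phi'(L)=0 .
\end{equation}
It suffices to show that a solution of \eqref{eq:ode} with $\phi''(0)=0$ is zero, since the solutions then form a space of dimension at most one.

The function $g=y_{k,0}-y_{k,-\sigma}$ solves the differential equation in \eqref{eq:ode}, with $g(0)=g'(0)=g''(0)=0$ and $g'''(0)=\sigma\neq0$. By uniqueness for the Cauchy problem, $\phi$ is a multiple of $g$. But
\[
g'(r)=\cosh(kr)-\cos\big(r\sqrt{\sigma-k^2}\big)>0\qquad\text{for }r>0,
\]
so $g(L)>0$. The condition $\phi(L)=0$ forces $\phi=0$.
\end{proof}

\subsection{Residues: proof of Theorem \ref{th:main}}

\emph{The exceptional set.} The functions
\[
F_{k,j}(\zeta)=\langle E_k(\zeta)e_2,\,v_{k,j}\rangle
\]
are entire and do not depend on $\alpha$. By \eqref{eq:total} and the second claim of Proposition~\ref{prop:simple}, none of them is identically zero. Each has therefore at most countably many zeros, and the set
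\begin{equation}
\label{eq:N}
\mathcal N=\bigcup_{k\in\Z^*}\bigcup_{j\geq1}\big\{\alpha>0\ ;\ F_{k,j}(-\nu\sigma_{k,j}/\alpha)=0\big\}
\end{equation}
is countable.

\medskip
\emph{Density of $\mathcal R_T$.} Let $\alpha\notin\mathcal N$, and let $W=(\psi,\xi)\in\X$ be orthogonal to $\mathcal R_T$. Fix $k\in\Z^*$. Expanding the velocity component of $Z_k(s)$ in the Stokes basis, Proposition~\ref{prop:exp} reads
\begin{equation}
\label{eq:key}
\langle E_k(s/\alpha),\xi\rangle+\sum_{j\geq1}\frac{F_{k,j}(s/\alpha)\,\langle v_{k,j},\psi\rangle}{s+\nu\sigma_{k,j}}=0\qquad\text{for }s>1 .
\end{equation}
By the Cauchy--Schwarz and Bessel inequalities,
\[
\sum_{j>J}\big|F_{k,j}(s/\alpha)\langle v_{k,j},\psi\rangle\big|\leq\|E_k(s/\alpha)\|\Big(\sum_{j>J}|\langle v_{k,j},\psi\rangle|^2\Big)^{1/2},
\]
which tends to $0$ as $J\to\infty$, locally uniformly in $s\in\C$. As $\sigma_{k,j}\to+\infty$, the left side of \eqref{eq:key} is a meromorphic function on $\C$. It vanishes on $(1,+\infty)$, hence identically.

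The $\sigma_{k,j}$ being distinct, the residue of this function at $s=-\nu\sigma_{k,j}$ is
\[
F_{k,j}(-\nu\sigma_{k,j}/\alpha)\,\langle v_{k,j},\psi\rangle .
\]
The residue is zero and its first factor is not, so $\langle v_{k,j},\psi\rangle=0$ for all $j$. What is left of the identity is $\langle E_k(s/\alpha),\xi\rangle=0$ for all $s\in\C$, and by \eqref{eq:total} $\xi$ is orthogonal to all functions of mode $k$. Since $k\in\Z^*$ is arbitrary, $W=0$. Thus $\mathcal R_T$ is dense in $\X$.

\medskip
\emph{Conclusion.} Choose a solution $\tilde z\in C([0,T];\X)$ with $\tilde z(0)=0$ such that $\tilde z(T)$ is within $\varepsilon$ of $z_1-e^{TA}z_0$. The system and the data are real, so this remains true if we replace $\tilde z$ and its control by their real parts. Then $z(t)=e^{tA}z_0+\tilde z(t)$ is the required solution. \qed

\section{Perspectives and related references}

\subsection{The exceptional diffusion coefficients}

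It was anticipated in \cite[Remark 2.2]{LB19} that some values of $\alpha$ must be excluded. The following complement, which is not used above, confirms this.

\begin{prop}
\label{prop:sharp}
The set $\mathcal N$ defined in \eqref{eq:N} is dense in $(0,+\infty)$. If $\alpha\in\mathcal N$, then \eqref{eq:system} is not approximately controllable in $\X$, for any $T>0$.
\end{prop}

\begin{proof}
Let $e^{ikx_1}\phi_{k,j}(x_2)$ be the second component of $v_{k,j}$, so that $F_{k,j}(\zeta)=2\pi\int_0^Ly_{k,\zeta}\overline{\phi_{k,j}}$.

Problem \eqref{eq:ode} is invariant under $x_2\mapsto L-x_2$, and its solutions are the multiples of $\phi_{k,j}$ when $\sigma=\sigma_{k,j}$. So $\phi_{k,j}$ is symmetric or antisymmetric about $L/2$. It is then orthogonal to $\sin(n\pi x_2/L)$ for all $n\geq1$ of a certain parity, which depends on $(k,j)$. For these $n$,
\[
\frac{\nu\sigma_{k,j}}{k^2+n^2\pi^2/L^2}\in\mathcal N .
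\]
Given $a>0$, take $k=1$ and choose $n=n_j$ of the right parity within distance $2$ of $(L/\pi)\sqrt{\nu\sigma_{1,j}/a}$. These elements of $\mathcal N$ tend to $a$ as $j\to\infty$, which proves the density.

Now let $\alpha\in\mathcal N$, and pick $(k,j)$ such that $F_{k,j}(\zeta)=0$ for $\zeta=-\nu\sigma_{k,j}/\alpha$. Let $\eta$ solve
\[
\alpha\big(\eta''-(k^2+\zeta)\eta\big)=-\phi_{k,j},\qquad\eta(L)=\eta'(L)=0 .
\]
Multiplying by the real function $y_{k,\zeta}$ and integrating by parts gives $\alpha\eta(0)=-\int_0^L\phi_{k,j}\,y_{k,\zeta}=0$. Hence $W=(v_{k,j},e^{ikx_1}\eta(x_2))$ is a nonzero element of $D(A)$. With this test function the control disappears from \eqref{eq:weak}, which becomes
\[
\frac{d}{dt}\langle z,W\rangle=-\nu\sigma_{k,j}\langle z,W\rangle .
\]
Every solution starting from $0$ thus stays orthogonal to $W$, whatever the control.
\end{proof}

\subsection{Earlier work behind the proof}
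\label{sec:refs}

The statement, and the idea of excluding the zeros of countably many analytic functions, are due to Le Balc'h \cite{LB19}. The use of analyticity in time and of the poles of the resolvent in approximate controllability goes back to Fattorini \cite{Fat66}. Proposition~\ref{prop:exp} is a fixed-time instance of a known principle: the closure of the reachable space is spanned by the profiles of exponential solutions, see \cite{EKKNS10} and \cite[Propositions 2.9 and 3.1]{EK17}. Proposition~\ref{prop:simple} is also known. The Stokes spectrum in a channel is analysed in \cite{CMR18}, and simplicity in each mode is stated in \cite[Proposition 3]{Krs26}, together with the nonvanishing of $\phi''$ at a wall. We have included proofs of both propositions.

For cascades of two heat equations on an interval, approximate controllability is known to be governed by integrals similar to $F_{k,j}$, see Samb \cite[Theorem 1.2]{Sam19}; related cascades are treated in \cite{LPT25}. The simplification here comes from keeping the obstruction in this integral form, where \eqref{eq:total} makes its generic nonvanishing immediate, and from reading it off the single identity \eqref{eq:key}.

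\subsection{Null-controllability and other actuations}

Our argument gives no bound on the cost of the controls, and we make no claim about null-controllability. The minimal times found in \cite{Sam19} suggest that the answer may depend on how closely $\alpha$ is approximated by the sets in \eqref{eq:N}. With more actuators the situation is different. For the Rayleigh--B\'enard layer, Krstic and Lavretsky \cite[Theorem 2]{KL26} obtain a dense reachable set in each nonzero mode for all values of the parameters, by acting on the temperature and on both velocity components at the upper wall.

\begin{thebibliography}{EKKNS10}

\bibitem[BF13]{BF13}
F. Boyer and P. Fabrie.
\emph{Mathematical tools for the study of the incompressible Navier--Stokes equations and related models}.
Applied Mathematical Sciences 183, Springer, 2013.

\bibitem[BT14]{BT14}
M. Badra and T. Takahashi.
On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems.
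\emph{ESAIM Control Optim. Calc. Var.}, 20(3):924--956, 2014.

\bibitem[CMR18]{CMR18}
S. Chowdhury, D. Mitra and M. Renardy.
Null controllability of the incompressible Stokes equations in a 2-D channel using normal boundary control.
\emph{Evol. Equ. Control Theory}, 7(3):447--463, 2018.

\bibitem[EK16]{EK17}
K.-J. Engel and M. Kramar Fijav\v{z}.
Exact and positive controllability of boundary control systems.
arXiv:1610.00954, 2016.

\bibitem[EKKNS10]{EKKNS10}
K.-J. Engel, M. Kramar Fijav\v{z}, B. Kl\"oss, R. Nagel and E. Sikolya.
Maximal controllability for boundary control problems.
\emph{Appl. Math. Optim.}, 62:205--227, 2010.

\bibitem[Fat66]{Fat66}
H. O. Fattorini.
Some remarks on complete controllability.
\emph{SIAM J. Control}, 4:686--694, 1966.

\bibitem[KL26]{KL26}
M. Krstic and E. Lavretsky.
Rayleigh--B\'enard stabilization by Fredholm backstepping.
arXiv:2610.15943, 2026.

\bibitem[Krs26]{Krs26}
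M. Krstic.
Fredholm backstepping with Heymann pre-feedback for linearized Navier--Stokes 2D channel.
arXiv:2609.19331, 2026.

\bibitem[LB19]{LB19}
K. Le Balc'h.
Approximate controllability of the linearized Boussinesq system in a two dimensional channel.
arXiv:1912.12245, 2019.

\bibitem[LPT25]{LPT25}
H. Lhachemi, C. Prieur and E. Tr\'elat.
Boundary control of heat-heat cascades.
arXiv:2506.10497, 2025.

\bibitem[Paz83]{Paz83}
A. Pazy.
\emph{Semigroups of linear operators and applications to partial differential equations}.
Applied Mathematical Sciences 44, Springer, 1983.

\bibitem[Sam19]{Sam19}
E. H. Samb.
Boundary null-controllability of two coupled parabolic equations: simultaneous condensation of eigenvalues and eigenfunctions.
arXiv:1902.04472, 2019.

\end{thebibliography}

\end{document}
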